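\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inT}{\mathrm{interior}(\Theta)}

\begin{document}
\title[Strict convexity of Fisher regularized transport]{A short proof of strict convexity for optimal transport with Fisher information regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Yin and Osher showed that the discrete Benamou--Brenier problem, regularized by Fisher information, is strictly convex and has a unique minimizer, whose density is positive. We prove their theorem without differentiating the objective. After one substitution, the cost of an edge per unit mass is a sum of even powers with positive coefficients. Convexity is then Jensen's inequality for two points, and strictness and positivity can each be read off a single edge.
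\end{abstract}
\maketitle

\section{Introduction}
The Benamou--Brenier formula \cite{bb} expresses the optimal transport distance as a convex minimization over densities and fluxes. Newton's method does not apply to it directly, because the objective is not strictly convex and is singular where the density vanishes. Li, Yin and Osher \cite{LYO} remove both obstacles on a grid by adding a discrete Fisher information. Their main result \cite[Theorem 1]{LYO} is that the regularized objective is strictly convex and has a unique minimizer, with positive density.

Their proof computes the Hessian of the Fisher information entry by entry, rewrites its quadratic form as a sum of squares and finds its kernel. A second argument treats the block Hessian of the whole objective. Li, Lu and Wang \cite[Theorem 5]{LLW} follow the same proof for a gradient flow scheme, and Cui, Dieci and Zhou \cite[Lemma 3.1]{CDZ} make the analogous Hessian computation for logarithmic edge weights. We know of no simpler proof in the literature.

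In this paper we replace these computations by the identity \eqref{key} below. The proof has two features: (1) the kinetic and Fisher terms are treated together, by one function of two variables whose strict convexity is visible from its formula; (2) the graph is used only to select one edge, so there is no kernel to determine and no iteration over neighbors. The same identity also gives the positive definiteness of the Hessian, which the proof in \cite{LYO} provides for Newton's method.

The tools are classical. The weighted Jensen inequality in Lemma \ref{convex} is the standard proof that a perspective function is convex \cite{Com,Roc}, and it also underlies the $f$-divergences of Csisz\'ar \cite{Cs}. This kind of convexity is well known for the kinetic energy \cite{bb,EM} and for the continuous Fisher information \cite{Com}. The idea that the Fisher information is a barrier on a connected graph is taken from \cite{LYO}. Lemma \ref{compact} shortens that argument and adds the usual bound on the flux (compare \cite[Remark 2.4]{NT}), which is needed for existence and is left implicit in \cite{LYO}. Our contribution is the use of \eqref{key} and the reduction to one edge.

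Section 2 recalls the continuous problem, for motivation only. Section 3 states the discrete problem and contains the proof. Section 4 discusses other costs.

\section{Review}
In continuous space, the regularized problem is to minimize
\[
\int_0^1\!\!\int_\Omega\Big\{\frac{|m|^2}{\rho}+\beta^2|\nabla\log\rho|^2\rho\Big\}\,dx\,dt
\quad\text{subject to}\quad \partial_t\rho+\nabla\cdot m=0,
\]
with given initial and final densities and no flux through $\partial\Omega$. Up to a constant, this is the Schr\"odinger bridge problem \cite{CGP}. The chain rule $\nabla\log\rho=\nabla\rho/\rho$ shows why it is convex: the integrand is $\rho$ times a convex function of $(m/\rho,\nabla\rho/\rho)$.

On a grid the chain rule fails. If $a,b>0$ are the masses at the ends of an edge, then $\log a-\log b$ is not their difference divided by their average. However, it is still a function of that quotient:
\begin{equation}\label{chain}
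\log a-\log b=\log\frac{1+s}{1-s}=2\Big(s+\frac{s^3}{3}+\frac{s^5}{5}+\cdots\Big),
\qquad s=\frac{a-b}{a+b}.
\end{equation}
This is enough to carry the continuous argument over.

\section{The discrete problem}
\subsection{Problem formulation}
Let $G=(V,E)$ be a finite connected graph with at least two nodes. Each edge is listed once, with a fixed orientation $(i,j)$. In \cite{LYO}, $G$ is a uniform lattice in $[0,1]^d$. Write $\mathcal P(G)$ for the set of probability vectors on $V$, and $\mathcal P_o(G)$ for the strictly positive ones. Fix $\beta,\Delta x,\Delta t>0$, an integer $L\ge1$, and $p^0,p^1\in\mathcal P_o(G)$.

A flux is a vector $m\in\R^E$, so nothing flows out of the graph. Its divergence is
\[
\mathrm{div}(m)|_i=\frac1{\Delta x}\Big(\sum_{j:(i,j)\in E}m_{ij}-\sum_{j:(j,i)\in E}m_{ji}\Big).
\]
An edge with flux $\mu$ and end masses $a,b>0$ has the cost
\[
c(\mu,a,b)=\frac{\mu^2}{(a+b)/2}+\frac{\beta^2}{\Delta x^2}(\log a-\log b)^2\,\frac{a+b}{2}.
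\]
If one mass tends to zero and the other to a positive number, the second term tends to $+\infty$. Accordingly, $c=+\infty$ when exactly one of $a,b$ is zero. When both are zero, $c$ may be given any value in $[0,+\infty]$; the choice plays no role.

The \emph{discretized Schr\"odinger bridge problem} of \cite{LYO}, in the unknown $u=(m,p)=(m_l,p_l)_{l=1}^L$, is
\begin{equation}\label{problem}
\begin{aligned}
\text{minimize}\quad& f(u)=\sum_{l=1}^L\sum_{(i,j)\in E}c(m_{ij,l},\,p_{i,l},\,p_{j,l})\\
\text{subject to}\quad& p_l\ge0,\quad \frac{p_{l+1}-p_l}{\Delta t}+\mathrm{div}(m_l)=0\quad(1\le l\le L),\\
&p_0=p^0,\quad p_{L+1}=p^1.
\end{aligned}
\end{equation}
(See Remark \ref{index} about the range of $l$.) Let $\Theta$ be the feasible set, and $\inT$ the part of it where all $p_{i,l}>0$. We need only the following facts about the constraints:
\begin{equation}\label{H}
\Theta\text{ is closed and convex},\quad
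\text{each }p_l\in\mathcal P(G)\text{ on }\Theta,\quad
\inT\neq\emptyset.
\end{equation}
The first holds because the constraints are linear. The second holds because the entries of a divergence sum to zero. For the third, note that every vector with zero sum is a divergence: send each entry along a path to one fixed node. So any $p_1,\dots,p_L\in\mathcal P_o(G)$ can be completed to a feasible point.

\subsection{Properties of the discrete problem}
\begin{theorem}[Li, Yin and Osher]\label{main}
The function $f$ is strictly convex on $\inT$. It has exactly one minimizer on $\Theta$, and this minimizer lies in $\inT$.
\end{theorem}

The proof has two parts.
\begin{itemize}
\item[(1)] Bounded cost keeps the density away from zero.
\begin{lemma}\label{compact}
For every $M<\infty$, the set $S_M=\{u\in\Theta: f(u)\le M\}$ is a compact subset of $\inT$.
\end{lemma}
\item[(2)] Averaging two different points lowers the cost.
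\begin{lemma}\label{convex}
If $u',u''\in\inT$ are distinct and $0<\lambda<1$, then
\[
f(\lambda u'+(1-\lambda)u'')<\lambda f(u')+(1-\lambda)f(u'').
\]
\end{lemma}
\end{itemize}
Both parts select an edge in the same way. If $x\in\R^V$ has a positive entry and a nonpositive entry, then a path from the first to the second contains
\begin{equation}\label{edge}
\text{adjacent nodes $i,j$ with } x_i>0\ge x_j.
\end{equation}

\begin{proof}[Proof of Lemma \ref{compact}]
All masses lie in $[0,1]$, so $|m|^2\le f(u)$ and $S_M$ is bounded. Let $u\in\Theta$ be a point at which some $p_l$ has a zero entry. By \eqref{edge} with $x=p_l$, some edge has exactly one end of zero mass. Its cost is $+\infty$ at $u$ and tends to $+\infty$ as $u$ is approached. The other costs are nonnegative, so $u$ is not in the closure of $S_M$. This closure therefore lies in $\inT$, where $f$ is continuous. Hence $S_M$ is closed.
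\end{proof}

\begin{proof}[Proof of Lemma \ref{convex}]
For each edge and time level, with flux $\mu$ and end masses $a,b$, put
\[
g=\frac{a+b}{2},\qquad z=(v,s)=\Big(\frac{\mu}{g},\ \frac{a-b}{a+b}\Big)\in\R\times(-1,1).
\]
By \eqref{chain}, with $\kappa=4\beta^2/\Delta x^2$,
\begin{equation}\label{key}
c(\mu,a,b)=g\,\Phi(z),\qquad
\Phi(v,s)=v^2+\kappa\Big(s+\frac{s^3}{3}+\frac{s^5}{5}+\cdots\Big)^2.
\end{equation}
Thus $\Phi$ is $v^2+\kappa s^2$ plus even powers of $s$ with positive coefficients, so it is strictly convex.

Let $u=\lambda u'+(1-\lambda)u''$. Both $g$ and $gz=(\mu,\frac{a-b}{2})$ are linear in $u$. So $z$ is the average of $z'$ and $z''$ with the positive weights $\lambda g'/g$ and $(1-\lambda)g''/g$, and therefore
\[
g\,\Phi(z)\le\lambda\, g'\Phi(z')+(1-\lambda)\,g''\Phi(z''),
\]
with strict inequality if $z'\ne z''$. We sum this over all edges and levels. It remains to find one term with $z'\ne z''$.

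If $p'=p''$, then $m'\ne m''$, so $v'\ne v''$ in some term. Otherwise some $x=p'_l-p''_l$ is nonzero with zero sum, and \eqref{edge} gives adjacent nodes with $p'_{i,l}>p''_{i,l}$ and $p'_{j,l}\le p''_{j,l}$. On this edge the ratio $a/b=(1+s)/(1-s)$ takes different values at $u'$ and $u''$, so $s'\ne s''$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Strict convexity is Lemma \ref{convex}. Let $M$ be the value of $f$ at any point of $\inT$. By Lemma \ref{compact}, $S_M$ is a nonempty compact subset of $\inT$, so $f$ attains its minimum on $S_M$. The minimizers on $S_M$ are exactly the minimizers on $\Theta$, and by Lemma \ref{convex} there is only one.
\end{proof}

\subsection{The Newton step}
Theorem \ref{main} is now proved. The algorithm of \cite{LYO} also uses that the Hessian is positive definite along the constraints, so that each Newton step is uniquely defined. This too follows from \eqref{key}.

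\begin{proposition}
Let $u\in\inT$, and let $w=(h,\sigma)\ne0$ be a direction with $\sum_i\sigma_{i,l}=0$ for every $l$. Then $w^T\nabla^2f(u)\,w>0$.
\end{proposition}
\begin{proof}
Let dots denote derivatives along $u+tw$ at $t=0$. Since $g$ and $gz$ are affine in $t$, we have $\ddot g=0$ and $2\dot g\dot z+g\ddot z=0$. The terms containing $\nabla\Phi$ therefore cancel, and
\[
\ddot c=g\,\dot z^T\nabla^2\Phi(z)\,\dot z\ \ge\ 2g(\dot v^2+\kappa\dot s^2).
\]
If $\sigma=0$, then $\dot v=h_{ij,l}/g\ne0$ in some term. If some $\sigma_l\ne0$, then \eqref{edge} with $x=\sigma_l$ gives an edge on which one of $\dot a,\dot b$ is positive and the other is not. There $\dot s=2(\dot ab-a\dot b)/(a+b)^2\ne0$.
\end{proof}

\begin{remark}\label{index}
In \eqref{problem} we kept the range $1\le l\le L$ printed in \cite{LYO}, in which no equation links $p_0$ to $p_1$. To impose the initial condition, one includes $l=0$, with a flux $m_0$, in both the objective and the continuity equation. Then \eqref{H} holds for the same reasons. Since the proofs use nothing else about $\Theta$, they cover this version without change.
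\end{remark}

\begin{remark}
Two other variants of \eqref{problem} also satisfy \eqref{H}. First, $p^0$ and $p^1$ may have zero entries, as in \cite[Remark 1]{LYO}, since their positivity was not used in checking \eqref{H}. Second, for positive $p^1$, the zero flux condition may be imposed on edges of $G$ as well, for instance on those meeting the boundary of the lattice. The point $m=0$, $p_l=p^1$ $(1\le l\le L)$ then remains feasible.
\end{remark}

\section{Discussion}
The proof makes little use of the quadratic kinetic energy. Li, Yin and Osher remark that their theorem extends to other Lagrangians, under conditions that they do not specify. For a Lagrangian acting on each edge separately, \eqref{key} gives such conditions. Replace $\mu^2/g$ by $g\,\ell(\mu/g)$, where $\ell:\R\to[0,\infty)$ is strictly convex and $\ell(v)\ge\alpha|v|-\gamma$ for some $\alpha,\gamma>0$. Then $v^2$ becomes $\ell(v)$ in \eqref{key}, and $\Phi$ is still strictly convex. In Lemma \ref{compact}, the flux is now bounded by means of $c\ge\alpha|\mu|-\gamma$. Nothing else changes, so Theorem \ref{main} holds for these costs too.

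The argument does use that the edge weight $g$ is linear in the masses. This is the case for the arithmetic mean, for which \cite[Theorem 1]{LYO} is stated. Nonlinear weights, such as the logarithmic mean, are not treated here.

\end{document}
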